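\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\UCB}{\mathrm{UCB}}

\title{\bf A Short Proof of Feasibility Recovery in\\ Safe Online Dynamics Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety certificate built on a learned model can become infeasible when the model is too uncertain. Capone, Cosner, Ames and Hirche proposed to explore optimistically whenever this happens. Their main theorem states that, with high probability, feasibility returns before the boundary of the safe set is reached, the number of samples stays within a prescribed budget, and the system is safe at all times. This paper gives a short, self-contained proof of all three conclusions under the original assumptions. The proof follows one determinant through its rank-one updates, and the only result it uses beyond calculus and linear algebra is Ville's inequality. Two parameters of the original statement have to be corrected: the sample budget and, for noise levels below one, the scaling of the confidence bound. We give a counterexample to each printed choice. The corrected budget is explicit, and its dependence on the feasibility margin is optimal for the algorithm up to logarithmic factors.
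\end{abstract}

\section{Introduction}

Autonomous systems often have to respect safety constraints before their dynamics have been identified. For a known system, a control barrier function (CBF) reduces safety to a pointwise constraint on the input \cite{ames}. For a system modeled by a Gaussian process (GP), the constraint can be tightened by a bound on the model error, but it may then admit no input. One remedy is to collect data early enough that a backup input is always available \cite{castaneda}. Capone et al.\ \cite{source} dispense with the backup. They let the constraint become infeasible and then sample at a high rate, with inputs chosen by the GP upper confidence bound rule \cite{srinivas}.

Their guarantee \cite[Theorem~1]{source} is derived in the manner of a bandit regret bound and inherits the machinery of such bounds. It needs a self-normalized concentration inequality \cite{chowdhury}, an estimate for sums of posterior variances, a spectral estimate of the information gain \cite{srinivas}, and rules for composite kernels \cite{krause}, together with the CBF invariance theorem. A later version \cite[Theorem~3.2]{icml} modifies the filter, requires a quantitative margin at the initial state, and gives an implicit budget of the kind known from lenient regret bounds \cite{cai}.

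In this work, we prove the guarantee for the original algorithm without quoting any of these results. The argument rests on the determinant $D_N=\det(I+\sigma_{\ns}^{-2}K_N)$ of the GP model. A scalar Gaussian integral shows that $\log D_N$ controls the model error. A Taylor expansion shows that $\log D_N$ is polylogarithmic in $N$. Each sample taken at an infeasible state multiplies the determinant by a definite factor, so there can only be few such samples. The individual devices have precedents, which are credited where they appear. Our contribution is the short complete argument and the corrected statement.

A correction is unavoidable, because \cite[Theorem~1]{source} is false as printed. Its budget grows too slowly as the feasibility margin $\epsilon$ tends to zero, and its confidence intervals are too narrow when the noise is small. We keep all of its assumptions and conclusions and change only these two parameters.

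Section~\ref{sec:background} fixes the setting and proves two lemmas on the determinant.\footnote{\textbf{Notation:} $\|\cdot\|$ is the Euclidean, Hilbert space or operator norm, and $\log$ is the natural logarithm. In a Hilbert space, $a^\top b$ is the inner product and $aa^\top$ is the operator $b\mapsto(a^\top b)a$. For $\nu\in\mathbb{N}_0^n$ we write $|\nu|=\sum_i\nu_i$, $\nu!=\prod_i\nu_i!$ and $x^\nu=\prod_ix_i^{\nu_i}$.} Section~\ref{sec:main} contains the algorithm, the theorem and its proof. Section~\ref{sec:discussion} gives the counterexamples and compares the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Setting}
\label{sec:background}

We study the system
\begin{equation}
\dot x=F(z)\triangleq f(x)+g(x)u,\qquad z=(x,u)\in\X\times\U,
\end{equation}
where $\X\subseteq\R^n$ is open, $\U\subset\R^m$ is compact, and $f,g$ are unknown and locally Lipschitz. As in \cite{source}, closed-loop solutions are assumed to exist for all $t\ge0$. The five assumptions below are those of \cite{source}.

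\begin{assumption}\label{as:speed}
A constant $M>0$ with $\|F\|\le M$ on $\X\times\U$ is known.
\end{assumption}

\subsection{Control Barrier Functions}

The safe set is $\C=\{x: h(x)\ge0\}\subset\X$, where $h$ is known, continuously differentiable, and has $0$ as a regular value. Hence $\partial\C=\{x:h(x)=0\}$. We write $\dot h(x,u)=\nabla h(x)^\top F(x,u)$.

\begin{assumption}\label{as:lip}
$\C$ is compact, and $h$ is $L_h$-Lipschitz on $\X$. In particular, $\|\nabla h\|\le L_h$ on $\X$.
\end{assumption}

\begin{assumption}\label{as:margin}
There are $\epsilon>0$ and an increasing homeomorphism $\alpha$ of $\R$ with $\alpha(0)=0$ such that
\[
\max_{u\in\U}\dot h(x,u)\ge-\alpha(h(x))+\epsilon\qquad\text{for all }x\in\X .
\]
\end{assumption}

\subsection{Gaussian Processes and Their Determinants}

Let $\hat F(z)=\hat f(x)+\hat g(x)u$ be a prior model, possibly zero. The $i$-th entry of the residual $r=F-\hat F$ is modeled with the composite squared-exponential kernel
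\begin{equation}\label{eq:kernel}
k_i(z,z')=\sum_{j=0}^m c_{ij}^2\,u_ju_j'\exp\Big(-\frac{\|x-x'\|^2}{2l_{ij}^2}\Big),\qquad u_0=u_0'=1,
\end{equation}
where $c_{ij},l_{ij}>0$. Measurements $y_i^{(q)}=r_i(z^{(q)})+\xi_i^{(q)}$ are taken at points $z^{(1)},z^{(2)},\dots$, each of which may depend on the earlier measurements. The first $N_0$ measurements are the initial data.

\begin{assumption}\label{as:noise}
The noise $\xi_i^{(q)}$ has law $\mathcal N(0,\sigma_{i,\ns}^2)$ with $\sigma_{i,\ns}>0$, independently of the past and of $z^{(q)}$.
\end{assumption}

\begin{assumption}\label{as:rkhs}
Each $r_i$ lies in the reproducing kernel Hilbert space (RKHS) of $k_i$, and a bound $B_i\ge\|r_i\|$ is known.
\end{assumption}

After $N$ measurements, let $K_{i,N}=(k_i(z^{(p)},z^{(q)}))_{p,q\le N}$, $\mathbf k_i(z)=(k_i(z,z^{(q)}))_{q\le N}$ and $\mathbf y_i=(y_i^{(q)})_{q\le N}$. The posterior is given by
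\begin{align*}
\mu_{i,N}(z)&=\hat F_i(z)+\mathbf k_i(z)^\top(K_{i,N}+\sigma_{i,\ns}^2I)^{-1}\mathbf y_i,\\
\sigma_{i,N}^2(z)&=k_i(z,z)-\mathbf k_i(z)^\top(K_{i,N}+\sigma_{i,\ns}^2I)^{-1}\mathbf k_i(z).
\end{align*}
We set $\mu_N=(\mu_{i,N})_{i\le n}$, $s_N^2=\sum_i\sigma_{i,N}^2$ and $\bar\sigma=\max_i\sigma_{i,\ns}$. Both $\mu_N$ and $s_N$ are continuous, since $F$, the kernels and the elements of their RKHSs are continuous.

Define $D_{i,N}=\det(I+\sigma_{i,\ns}^{-2}K_{i,N})$, with $D_{i,0}=1$. Taking a Schur complement gives
\begin{equation}\label{eq:update}
D_{i,N+1}=D_{i,N}\Big(1+\sigma_{i,\ns}^{-2}\,\sigma_{i,N}^2(z^{(N+1)})\Big).
\end{equation}
Fix a bounded set $\Z\subseteq\X\times\U$ that contains $\C\times\U$ and the initial sample points. The maximal information gain $\gamma_{i,N}$ is the supremum of $\frac12\log D_{i,N}$ over all choices of $N$ points in $\Z$.\footnote{This is the standard definition \cite{srinivas}, to which the results quoted in \cite{source} refer. The formula displayed in \cite{source} omits the logarithm and has $\sigma_{i,\ns}^{-1}$ in place of $\sigma_{i,\ns}^{-2}$.} Given $\delta\in(0,1)$, the confidence scaling may be any nondecreasing positive sequence with
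\begin{equation}\label{eq:beta}
\beta_N^2\ge B_i^2+2\gamma_{i,N}+2\log(n/\delta)\qquad\text{for all }i,N.
\end{equation}
One such sequence is
\begin{equation}\label{eq:betachoice}
\beta_N=\max_i\Big\{B_i+\max(1,\sigma_{i,\ns})\sqrt{2\big(\gamma_{i,N}+1+\log(n/\delta)\big)}\Big\}.
\end{equation}
This is the choice of \cite{source}, except that $\max(1,\sigma_{i,\ns})$ replaces $\sigma_{i,\ns}$.

We use Ville's inequality \cite{ville}: a nonnegative martingale $(W_N)_{N\ge0}$ with constant $W_0$ satisfies $\mathbb P(\sup_NW_N\ge c)\le W_0/c$ for every $c>0$.

\begin{lemma}\label{lem:error}
Let Assumptions~\ref{as:noise} and~\ref{as:rkhs} and \eqref{eq:beta} hold, and let all sample points lie in $\Z$. With probability at least $1-\delta$, for every data size $N$ that is reached and every $z\in\X\times\U$,
\[
\|F(z)-\mu_N(z)\|<\beta_Ns_N(z).
\]
\end{lemma}

\begin{proof}
Fix $i$ and omit it from the notation. In the RKHS, put $\phi_z=k(z,\cdot)$, $a_q=\phi_{z^{(q)}}/\sigma_\ns$ and
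\[
V_N=I+\sum_{q\le N}a_qa_q^\top,\qquad S_N=\sum_{q\le N}\zeta_qa_q-r,\qquad E_N=S_N^\top V_N^{-1}S_N,
\]
where $\zeta_q=\xi^{(q)}/\sigma_\ns$ is standard normal. The operator $\Phi$ with rows $a_1^\top,\dots,a_N^\top$ satisfies $\Phi\Phi^\top=\sigma_\ns^{-2}K_N$, $\mathbf k(z)=\sigma_\ns\Phi\phi_z$ and $\mathbf y=\sigma_\ns(\Phi r+(\zeta_q)_{q\le N})$. Since $\Phi^\top(I+\Phi\Phi^\top)^{-1}=V_N^{-1}\Phi^\top$ and $\Phi^\top\Phi=V_N-I$, the posterior formulas become
\begin{equation}\label{eq:weights}
\mu_N(z)-F(z)=\phi_z^\top V_N^{-1}S_N,\qquad\sigma_N^2(z)=\phi_z^\top V_N^{-1}\phi_z>0 .
\end{equation}
By Cauchy--Schwarz, $|\mu_N(z)-F(z)|\le\sqrt{E_N}\,\sigma_N(z)$. It remains to bound $E_N$.

Write $a=a_{N+1}$, $\zeta=\zeta_{N+1}$, $\rho=a^\top V_N^{-1}a$ and $\theta=a^\top V_N^{-1}S_N$. The rank-one update $V_{N+1}^{-1}=V_N^{-1}-V_N^{-1}aa^\top V_N^{-1}/(1+\rho)$ gives
\[
E_{N+1}-E_N=2\theta\zeta+\rho\zeta^2-\frac{(\theta+\rho\zeta)^2}{1+\rho}=\zeta^2-\frac{(\zeta-\theta)^2}{1+\rho}.
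\]
The term $\zeta^2$ cancels the Gaussian density. Conditionally on the past and on $z^{(N+1)}$, the mean of $e^{(E_{N+1}-E_N)/2}$ is therefore
\[
\frac1{\sqrt{2\pi}}\int_\R\exp\Big(-\frac{(\zeta-\theta)^2}{2(1+\rho)}\Big)d\zeta=\sqrt{1+\rho}=\sqrt{D_{N+1}/D_N},
\]
by \eqref{eq:update} and \eqref{eq:weights}. Hence $W_N=e^{E_N/2}/\sqrt{D_N}$, kept constant once sampling has ended, is a martingale with $W_0\le e^{B^2/2}$. By Ville's inequality, with probability at least $1-\delta/n$,
\[
E_N<B^2+\log D_N+2\log(n/\delta)\le\beta_N^2\qquad\text{for all }N.
\]
Take a union bound over $i$ and add the squared errors.
\end{proof}

The radius \eqref{eq:beta} appears in \cite{flynn}, where it sharpens a bound from \cite{abbasi}. Up to a constant, $W_N$ is the prior-posterior ratio martingale \cite{waudby,neiswanger,kirschner}. The recursion for $E_N$ is a classical least-squares identity, cf.\ \cite{zhdanov}. Using it avoids any integration over a prior.

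Equation \eqref{eq:update} builds the determinant one sample at a time. To bound it from above, we build it one feature at a time.

\begin{lemma}\label{lem:gain}
Let $A_i=\sigma_{i,\ns}^{-2}\sup_{z\in\Z}\sum_jc_{ij}^2u_j^2\exp(\|x\|^2/l_{ij}^2)$. For all $N\ge1$,
\[
2\gamma_{i,N}\le1+(m+1)\lceil\log_2(1+A_iN)\rceil^{n+1}.
\]
\end{lemma}

\begin{proof}
Omit $i$. Expanding $\exp(x^\top x'/l_j^2)$ in \eqref{eq:kernel} gives $k(z,z')=\sum_{j,\nu}\varphi_{j\nu}(z)\varphi_{j\nu}(z')$, where
\[
\varphi_{j\nu}(z)=c_ju_j\,e^{-\|x\|^2/(2l_j^2)}\frac{(x/l_j)^\nu}{\sqrt{\nu!}},\qquad\sum_{\nu\in\mathbb N_0^n}2^{|\nu|}\varphi_{j\nu}(z)^2=c_j^2u_j^2\,e^{\|x\|^2/l_j^2}.
\]
The vectors $v_{j\nu}=(\varphi_{j\nu}(z^{(q)})/\sigma_\ns)_{q\le N}$ thus satisfy $\sum v_{j\nu}v_{j\nu}^\top=\sigma_\ns^{-2}K_N$ and $\sum2^{|\nu|}\|v_{j\nu}\|^2\le AN$. Adding $vv^\top$ to a matrix $P\succeq I$ multiplies its determinant by $1+v^\top P^{-1}v\le1+\|v\|^2$. For an integer $p\ge1$, at most $(m+1)p^n$ pairs $(j,\nu)$ have $|\nu|<p$. Using $\log(1+t)\le t$ for the other pairs, we get
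\[
\log D_N\le\sum_{j,\nu}\log\big(1+\|v_{j\nu}\|^2\big)\le(m+1)p^n\log(1+AN)+2^{-p}AN .
\]
Choose $p=\lceil\log_2(1+AN)\rceil$.
\end{proof}

These Taylor features are standard \cite{cotter,jezequel}, and the same split into leading terms and a tail is applied to Mercer expansions in \cite{seeger,vakili}. Sharp rates, which we do not need, can be found in \cite{janz}.

By Lemma~\ref{lem:gain}, for the scaling \eqref{eq:betachoice} and every $d\ge n+1$ there are positive constants with
\begin{equation}\label{eq:growth}
\gamma_{i,N}\le C_i(\log N)^d,\qquad\beta_N\le C_\beta(\log N)^{d/2}\qquad\text{for all }N\ge2 .
\end{equation}
The constants $C_i$ and $C_\beta$ of \cite{source} correspond to $d=n+m+1$.

\section{Recovering Feasibility}
\label{sec:main}

Let $w_N=L_h\beta_Ns_N$, and define
\[
\LCB_N=\nabla h^\top\mu_N-w_N,\qquad\UCB_N=\nabla h^\top\mu_N+w_N .
\]
The set of certified inputs is
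\[
\Pi_N(x)=\{u\in\U:\LCB_N(x,u)\ge-\alpha(h(x))\}.
\]
Algorithm~\ref{alg} restates the scheme of \cite{source}, with $L_h$ as the bound on $\|\nabla h\|$. It alternates between \emph{filter phases} and \emph{exploration episodes}. A filter phase may use any controller with values in $\Pi_N(x)$. This covers piecewise locally Lipschitz controllers and the second-order cone program of \cite{source}.

\begin{algorithm}[ht]
\caption{Safety filter with optimistic exploration \cite{source}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Integer budget $\Delta N\ge1$, initial data of size $N=N_0$
\LOOP
\STATE Apply inputs $u\in\Pi_N(x)$ for as long as $\Pi_N(x)\neq\emptyset$. \COMMENT{filter phase}
\STATE Set $b=N_0+\Delta N-N$ and $\Delta t=h(x)/(L_hMb)$. \COMMENT{an episode begins}
\REPEAT
\STATE Set $x'=x$, choose $u'\in\arg\max_{u\in\U}\UCB_N(x',u)$, and measure at $z^{(N+1)}=(x',u')$.
\STATE For a time $\Delta t$, apply any locally Lipschitz $\bar\pi:\X\to\U$ with $\bar\pi(x')=u'$.
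\STATE Increase $N$ by one and update the GP.
\UNTIL{$\Pi_N(x)\ne\emptyset$}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The states with $\Pi_N(x)\neq\emptyset$ form a closed subset of $\X$, so there need not be a first infeasible instant. We therefore also allow an episode to begin at a limit of infeasible states. In either case, every sampled state $x'$ satisfies
\begin{equation}\label{eq:trigger}
\LCB_N(x',u)\le-\alpha(h(x'))\qquad\text{for all }u\in\U .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:speed}--\ref{as:rkhs} hold, let $x(0)\in\C\setminus\partial\C$ and $N_0\ge1$, and let $\beta_N$ satisfy \eqref{eq:beta}. With $d\geq1$, $C_i$ and $C_\beta$ as in \eqref{eq:growth}, put
\[
\Psi=2\Big(1+\frac{4L_h^2\bar\sigma^2C_\beta^2}{\epsilon^2}\Big)\sum_{i=1}^nC_i,\qquad\eta=\frac{\Psi^{-1/(2d)}}{4d}.
\]
Run Algorithm~\ref{alg} with a budget that satisfies
\begin{equation}\label{eq:budget}
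(\Delta N)^{1/(2d)}\ge\eta^{-1}(\log N_0-\log\eta).
\end{equation}
Then, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] fewer than $\Delta N$ samples are taken during $[0,\infty)$;
\item[(ii)] every episode recovers feasibility before the state reaches $\partial\C$;
\item[(iii)] the system is safe, and in fact $x(t)\in\C\setminus\partial\C$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Stop the run if the state reaches $\partial\C$. All sample points then lie in $\Z$, so Lemma~\ref{lem:error} applies. We work on its event, on which
\begin{equation}\label{eq:sandwich}
\LCB_N<\dot h<\UCB_N .
\end{equation}

\emph{Every sample enlarges the determinant.} Let $z^{(N+1)}=(x',u')$ be a point sampled by the algorithm. Using Assumption~\ref{as:margin}, then \eqref{eq:sandwich} and the choice of $u'$, and then \eqref{eq:trigger}, we find
\[
\epsilon-\alpha(h(x'))\le\max_u\dot h(x',u)\le\UCB_N(x',u')\le2w_N(x',u')-\alpha(h(x')).
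\]
Thus $s_N(z^{(N+1)})\ge\epsilon/(2L_h\beta_N)$. Put $\bar N=N_0+\Delta N$ and $\tau=(2L_h\bar\sigma\beta_{\bar N}/\epsilon)^2$. For $N<\bar N$, \eqref{eq:update} shows that this sample multiplies $\prod_iD_{i,N}$ by at least $1+s_N^2(z^{(N+1)})/\bar\sigma^2\ge1+1/\tau$.

\emph{The budget is never used up.} Suppose that $\Delta N$ samples are taken. Since $D_{i,N_0}\ge1$,
\begin{equation}\label{eq:count}
\Delta N\log(1+1/\tau)\le\sum_i\log D_{i,\bar N}\le2\sum_i\gamma_{i,\bar N}.
\end{equation}
Let $\lambda=(\Delta N)^{1/(2d)}$ and $\ell=2d\log(eN_0\lambda)$. Then $\ell\ge1$ and $\ell>\log(2N_0\Delta N)\ge\log\bar N$. By \eqref{eq:budget} and $1+\log t\le t$,
\[
\ell=2d\big(\log(N_0/\eta)+1+\log(\eta\lambda)\big)\le4d\eta\lambda .
\]
Since $\log(1+1/\tau)\ge1/(1+\tau)$, \eqref{eq:count} and \eqref{eq:growth} now give
\[
\Delta N\le2(1+\tau)\sum_i\gamma_{i,\bar N}<\Psi\ell^{2d}\le\Psi(4d\eta\lambda)^{2d}=\Delta N,
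\]
a contradiction. So fewer than $\Delta N$ samples are taken. Each episode takes at least one, so the run consists of finitely many episodes and filter phases.

\emph{The boundary is never reached.} Consider an episode that begins with $h=h_0>0$ and remaining budget $b$. It takes at most $b-1$ samples, and $|\dot h|\le L_hM$. Throughout the episode,
\[
h\ge h_0-L_hM(b-1)\Delta t=h_0/b>0 .
\]
Next consider a filter phase that begins with $h=h_0>0$. By \eqref{eq:sandwich}, the continuous function $\dot h-\LCB_N$ has a minimum $c>0$ on the compact set $\C\times\U$. Certified inputs therefore give $\dot h\ge c-\alpha(h)$, which is positive whenever $h<\alpha^{-1}(c)$. Throughout the phase,
\[
h\ge\min\{h_0,\alpha^{-1}(c)\}>0 .
\]
As $h(x(0))>0$, induction over the episodes and phases shows that the run is never stopped. This proves (i) and (iii). By (i), every episode terminates, which it does only when $\Pi_N(x)\ne\emptyset$. This proves (ii).
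\end{proof}

The inequality $2w_N\ge\epsilon$ in the first step is taken from \cite{source}. Counting samples through the growth of a determinant is the idea behind elliptical potential count lemmas, such as \cite[Lemma~D.9]{flynn}.

\begin{remark}
Conditions \eqref{eq:growth} and \eqref{eq:budget} serve only to contradict \eqref{eq:count}. The conclusions therefore hold for every $N_0\ge0$ and every budget with $\Delta N\log(1+1/\tau)>2\sum_i\gamma_{i,\bar N}$. For small $\epsilon$, this implicit condition has the same order $\epsilon^{-2}\beta^2\sum_i\gamma_i$ as the one in \cite[Theorem~3.2]{icml}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Choice of $\Delta N$}

With $d=n+m+1$, the budget printed in \cite{source} is
\begin{equation}\label{eq:printed}
\Delta N\ge\eta_0^{-1}(\log N_0-\log\eta_0),\qquad\eta_0=\frac1{3d}\Big(\sum_{i=1}^n\frac{4L_hC_\beta C_i}{\epsilon\log(1+\sigma_{i,\ns}^{-2})}\Big)^{-2/(3d)}.
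\end{equation}
Its derivation applies a bound for a sum of variances to a sum of standard deviations, and later replaces $\Delta N$ by a power of itself.

Condition \eqref{eq:growth} remains true when $C_\beta$ is enlarged, and $\eta_0\to0$ as $C_\beta\to\infty$. If $C_\beta$ may be enlarged depending on $\epsilon$ and $N_0$, then \eqref{eq:printed} implies \eqref{eq:budget} for the original constants. Theorem~\ref{thm:main} thus covers that reading of the printed budget.

For fixed constants, \eqref{eq:printed} asks for $O(\epsilon^{-2/(3d)}\log(1/\epsilon))$ samples as $\epsilon\to0$, whereas \eqref{eq:budget} asks for $O(\epsilon^{-2}\log^{2d}(1/\epsilon))$. The following example shows that order $\epsilon^{-2}$ is necessary.

\begin{example}
Let $\X=\{x\in\R^2:\|x\|<2\}$ and $\U=[-1,1]$, let $J$ be the rotation by $\pi/2$, and take
\[
\dot x=\epsilon(Jx+ux),\qquad h(x)=1-\|x\|^2,\qquad\alpha(h)=\epsilon h,\qquad\|x(0)\|=\tfrac12 .
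\]
Let $\hat F=F$ and $\Z=\X\times\U$, and set all $B_i,\sigma_{i,\ns},c_{ij},l_{ij}$ to $1$. Since $\max_u\dot h+\alpha(h)=\epsilon(1+\|x\|^2)$, the assumptions hold with $M=3\epsilon$ and $L_h=4$. The scaling \eqref{eq:betachoice} coincides with that of \cite{source}, and $C_i,C_\beta$ can be fixed independently of $\epsilon$. We claim that if
\begin{equation}\label{eq:small}
N_0+32\Delta N+1<\epsilon^{-2},
\end{equation}
then, for a suitable $\bar\pi$, all of (i)--(iii) fail with probability at least $1-\delta$. For small $\epsilon$, the least budget allowed by \eqref{eq:printed} satisfies \eqref{eq:small}.

Consider the run until it leaves $\C$, on the event of Lemma~\ref{lem:error}. Since $1\le k_i(z,z)\le2$, we have $\|V_N\|\le1+2N$, and \eqref{eq:weights} gives $s_N^2\ge2/(1+2N)>1/(1+N)$. Moreover $\beta_N\ge1$ and $\|\nabla h\|\le2$ on $\C$. Hence, on $\C\times\U$ and for $N\le N_0+32\Delta N$,
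\[
\LCB_N+\alpha(h)\le\dot h+\alpha(h)+2\beta_Ns_N-4\beta_Ns_N\le2\epsilon-2s_N<0 .
\]
An episode therefore begins at $t=0$, with $\Delta t=1/(16\epsilon\Delta N)$. It cannot end within $32\Delta N$ sampling intervals while the state is in $\C$.

Use $\bar\pi(x)=\min\{1,u'+\kappa\|x-x'\|\}$ with $\kappa=4/\sin(\epsilon\Delta t/4)$. The state rotates with angular velocity $\epsilon$, so $\|x-x'\|\ge\|x'\|\sin(\epsilon t)$ at time $t\le\Delta t$ after a sample. If $\|x'\|\ge\frac12$, then $\bar\pi=1$ during the last three quarters of the interval. As $\frac{d}{dt}\log\|x\|=\epsilon u$, induction shows that each interval raises $\log\|x\|$ by at least $\epsilon\Delta t/2=1/(32\Delta N)$. After $32\Delta N$ intervals we would have $\|x\|\ge e/2>1$. So the state leaves $\C$ without feasibility having been recovered. By the choice of $\Delta t$, this takes more than $\Delta N$ samples.
\end{example}

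\subsection{Choice of $\beta_N$}

If $\sigma_{i,\ns}$ is used in place of $\max(1,\sigma_{i,\ns})$ in \eqref{eq:betachoice}, as in \cite{source}, safety can fail for every budget.

\begin{example}
Let $\X=(-2,2)$, $\U=[-1,1]$, $F=\hat F=u$, $h(x)=1-x^2$ and $\alpha(h)=h$. The assumptions hold with $\epsilon=M=1$ and $L_h=4$. Take $\delta=0.1$, unit length scales, and $B_1=\sigma_{1,\ns}=c_{10}=c_{11}=\sigma$ with $\sigma$ small. One initial measurement at $(1,0)$, with noise $\sigma\zeta$, yields
\[
\mu_1(x,u)=u+\tfrac12\sigma\zeta e^{-(x-1)^2/2}.
\]
The printed scaling is $O(\sigma)$ and $s_1\le\sqrt2\sigma$, so $w_1=O(\sigma^2)$ uniformly.

Suppose that $-2\le\zeta\le-1$, which has probability greater than $0.13$. Then $\LCB_1=\dot h+O(\sigma)$ uniformly. The certificate is thus strictly feasible on all of $\X$, and no sample is ever taken. However, $\LCB_1(1,\sigma/4)\ge\sigma/2-O(\sigma^2)>0$. The input $u=\sigma/4$ is therefore certified on a neighborhood of $x=1$, which can be chosen independently of $\zeta\in[-2,-1]$. From an initial state $x(0)<1$ in this neighborhood, the constant nominal input $\sigma/4$ passes the filter unchanged and drives the state out of $\C$.
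\end{example}

\subsection{Comparison with the Regret-Based Proof}

Each result imported by \cite{source} is either not needed here or replaced by a few lines.
\begin{itemize}
\item The self-normalized inequality \cite{chowdhury} is proved by mixing over a Gaussian process. Lemma~\ref{lem:error} uses one integral over $\R$.
\item The information gain bound \cite[Theorem~5]{srinivas} rests on submodularity, a discretization and the spectrum of the kernel operator, and it must then be extended to composite kernels \cite{krause}. Lemma~\ref{lem:gain} treats \eqref{eq:kernel} directly from the exponential series.
\item Confidence widths are never summed. The variance-sum lemma, with its normalization $k_i(z,z)\le1$, is not needed.
\item The CBF invariance theorem, as used in \cite{source}, requires a Lipschitz controller that is certified on all of $\X$. We only use the certificate along the trajectory. The strict inequality \eqref{eq:sandwich} keeps the state away from $\partial\C$, so the tightened filter and the initial margin of \cite{icml} are not needed either.
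\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

We have given an elementary proof that the optimistic exploration scheme of Capone et al.\ recovers feasibility, takes boundedly many samples and keeps the system safe with high probability. The model error, the information gain and the number of samples are all controlled by rank-one updates of one determinant. The proof yields an explicit budget of order $\epsilon^{-2}\log^{2n+2}(1/\epsilon)$, and the factor $\epsilon^{-2}$ cannot be improved for this algorithm. We have not determined the optimal power of the logarithm.

\end{document}
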